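# A short proof of throughput 1 on a restrained channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hradovich, Klonowski and Kowalski proved that their 12-O'clock adaptive protocol for a multiple-access channel with $n$ stations is stable at injection rate $1$ with only two stations switched on per round. It stores $O(n^2+b)$ packets against a leaky-bucket adversary of burstiness $b$. We prove this theorem by padding the queues once with dummy packets and checking one invariant. The resulting bound, $3n^2+b$, is tight for the protocol up to an additive $3n$.

We also give short proofs of their other two throughput guarantees, using different protocols. A full-sensing protocol with restrain $2$ and no collision detection is stable at every rate below $1$. A non-explicit schedule, fixed in advance and driven by a global clock, has restrain $k$ and throughput $\Omega\big(1/((n/k+\log n)\log n)\big)$.

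## 1 Introduction

Devices that share a communication medium have to take turns, and they normally find out whose turn it is by listening. Listening costs power. The *$k$-restrained channel* of Hradovich, Klonowski and Kowalski [10] models a hard limit on this power: at most $k$ of the $n$ stations may be switched on in a round. An adversary injects packets at rate $\rho$, and the protocol must keep the queues bounded.

The main theorem of [10] (Theorem 3.4 there) says that an adaptive protocol loses no throughput even for $k=2$: the 12-O'clock protocol withstands $\rho=1$ with $O(n^2+b)$ stored packets. At this rate a silent round can never be made up for, yet the protocol may offer the channel to empty stations.

**Our contribution.** We give a shorter proof of this theorem, for the same protocol and with the explicit bound $3n^2+b$ (Theorem 3.2).

The proof in [10] cuts time into sparse and dense intervals by the total queue size. It classifies stations as pre-big, post-big and potentially-big, bounds the silent rounds of the first two classes in separate lemmas, and combines the bounds over four types of cycles.

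We use none of these classifications, and we do not count silent rounds. We go back to the last cycle in which no station was big, and there we pad every queue to exactly $3n$ with dummy packets. From then on one invariant applies: *each station has at least as many packets, real or dummy, as there are stations behind it on the list.* So every round removes a packet, and the total stays at most $3n^2+b$.

The other two throughput guarantees of [10] also have short proofs, if the protocols are replaced. These proofs are independent of the main one.

- **Full sensing.** In [10], rate $1-1/n$ is achieved with $O(n^2+b)$ packets, restrain $3$ and collision detection. Theorem 4.1 achieves it with $2n^2+b$ packets, restrain $2$ and no collision detection. The same protocol is stable for all $\rho<1$. It sends packets in batches, so up to $n-1$ packets may wait at a station indefinitely.
- **Acknowledgment based**, in the global-clock sense of [10]. Theorem 5.2 recovers the throughput $\Omega(k/(n\log^2 n))$ and improves it by a factor of order $\log n$ for $k\le n/\log n$. As in [10], the schedule comes from a probabilistic argument.

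### 1.1 Previous and related work

Chlebus, Kowalski and Rokicki [6] began the study of deterministic protocols for stations with queues under adversarial injections. In [5] they reached throughput $1$ on an unrestrained channel with the Move-Big-To-Front algorithm, whose list mechanism the 12-O'clock protocol inherits. They also showed that $\Omega(n^2)$ stored packets are unavoidable. Chlebus et al. [4] obtained throughput $1$ for routing with three active stations, by an analysis with the same structure as that in [10]. Bieńkowski et al. [3] kept the total load within an additive $O(n^2)$ of the optimum, for arbitrary injections on an unrestrained channel.

Several ingredients of our main proof are known. Our quiet and big phases correspond to the small and big passes that Anantharamu et al. [1] used for Move-Big-To-Front at rates below $1$. The invariant builds on an observation used in [4, 10]: a station that gets its turn ahead of a big station is then pushed back one place. Dummy packets are credits in the sense of amortized analysis [12]. Our addition is to place the credits at the last quiet phase, so that one invariant covers all stations regardless of their history.

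The protocol of Section 4 is a batched form of Round-Robin-Withholding [6]. Section 5 uses geometrically spaced transmission densities, as in Bar-Yehuda et al. [2], and the probabilistic method, as in Komlós and Greenberg [11]. Interleaving the densities and cutting sets into pieces of size $k$ are taken from [10]. Without a restrain, Garncarek et al. gave local memoryless policies that are stable at rates $\Omega(1/\log^2 n)$ [7] and $\Omega(1/\log n)$ [8].

### 1.2 Organization of this paper

Section 2 fixes the model. Section 3 describes the 12-O'clock protocol and contains the whole proof of the main theorem. Sections 4 and 5 treat the two weaker protocol families. Appendix A shows that the main bound is nearly exact and extends it to arbitrary injections.

## 2 Model

We use the model of [10]. There are $n\ge2$ stations named $1,\dots,n$, which share a clock counting rounds $1,2,\dots$. If exactly one station transmits in a round, its packet is *delivered*: it leaves its queue and is heard by the stations listening in that round. Simultaneous transmissions all fail. A round without transmissions is *silent*. We write $\log$ for $\log_2$.

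**Channel restrain.** A station must be switched on to transmit or listen. A protocol has *restrain* $k$ if no round has more than $k$ stations switched on.

**Packets arrival.** The queues start empty. Packets are injected at the beginning of a round into any stations, whether on or off. A *$(\rho,b)$-leaky-bucket adversary*, with $0<\rho\le1$ and an integer $b\ge0$, injects at most $\rho\tau+b$ packets in any $\tau$ consecutive rounds.

**Protocol families.** In a *full-sensing* protocol, stations may act on what they have heard, including the senders' names. An *adaptive* protocol may also attach a constant number of control bits to a packet. In an *acknowledgment-based* protocol, a station's name and the global round number determine whether it transmits, provided it has a packet.

**Protocol quality measures.** Let $Q(t)$ be the total number of packets stored at the end of round $t$. At most one more is stored during that round. A protocol is *stable* at rate $\rho$ if $Q(t)$ is bounded in terms of $n,\rho,b$ against every $(\rho,b)$-adversary. Its *throughput* is the supremum of such rates. No rate above $1$ could be sustained, since a round delivers at most one packet.

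## 3 Adaptive protocol

### 3.1 12-O'clock adaptive protocol

We restate the protocol of [10].

**High level description.** Time is divided into *cycles* of $n$ rounds. Each station keeps a list of all stations, initially sorted by name. A token, which is the right to transmit, moves down the list by one place per round. A holder with more than $3n$ packets keeps the token until it has at most $3n$ at the end of a cycle. It then transmits for one more cycle and moves to the front of the list.

**Technical description.** The station in position $i$ has its *turn* in round $i$ of a cycle. Its *listening round* is round $i-1$, or round $n$ if $i=1$. Initially the head of the list is Transmitting, the second station is Listening, and the others are Idle.

- **Idle.** The station is off until its next listening round, in which it is Listening.
- **Listening.** If the station hears silence or an unmarked packet, it is Transmitting in the next round. If it hears a packet marked Big or Last-Big, it becomes Idle. On hearing Last-Big it also moves the sender to the front of its list, with effect from the end of the sender's Last-Big cycle.
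- **Transmitting.** The station counts its packets. If there are more than $3n$, it becomes Big in this same round. Otherwise it sends one unmarked packet, if it has one, and becomes Idle.
- **Big.** The station sends a packet marked Big in every round. It counts its packets at the end of each cycle, and becomes Last-Big if there are at most $3n$.
- **Last-Big.** The station sends a packet marked Last-Big in every round of one cycle. It then moves itself to the front of its list and is Transmitting in the next round.

A station *holds the token* when it is in one of the last three states.

*A timing convention.* In [10] the idling times are given as timer values. We name the round of waking instead, following the rule there that a station listens just before its turn. Thus a displaced head listens in two consecutive rounds. Alternatively, a Big station may count and switch its mark just before its end-of-cycle transmission. The head then learns of the move one cycle earlier and sleeps for $n$ rounds, the timer value in [10]. Lemma 3.1 holds for that timing too, with $2n+1$ in place of $2n$ in its proof.

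### 3.2 Analysis and bounds

The lemma records that the rules implement the high level description.

**Lemma 3.1.** *In each round exactly one station holds the token and at most one other station is on. An execution is a sequence of phases of two kinds.*

- *A **quiet** phase is one cycle in which each station holds the token for one round and has at most $3n$ packets in that round. The list does not change.*
- *In a **big** phase, the stations ahead of some station $B$ hold the token for one round each. Then $B$ holds it for the rest of the phase, possibly forever, and never drops below $n$ packets. If the phase ends, $B$ moves to the front of the list.*

*Proof.* Suppose that a cycle starts as the first one does: the lists agree, the head is Transmitting, the second station is Listening, and the others are Idle. While nobody is Big, the listener of each round takes the token in the next round. If this lasts for the whole cycle, we have a quiet phase.

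Otherwise some station $B$ becomes Big. Until its Last-Big cycle is over, $B$ has sent at most $2n$ packets since it last counted more than $3n$, so it keeps at least $n$. It therefore sends a marked packet in every round, and no listener takes the token. Every other station listens once during the Last-Big cycle, so all lists change in the same way.

After either kind of phase, the next cycle again starts as the first one did. Apart from the holder, only the station whose listening round it is can be on. ∎

**Theorem 3.2.** *The 12-O'clock adaptive protocol has restrain $2$ and throughput $1$. Against any $(\rho,b)$-leaky-bucket adversary with $\rho\le 1$, it satisfies $Q(t)\le 3n^2+b$ for all $t$.*

*Proof.* By Lemma 3.1 the restrain is $2$ and there are no collisions. Fix an infinite execution and a round $t$. Let $s$ be the first round of the last quiet phase that begins no later than $t$, or $s=1$ if there is none. Just before round $s$ no queue exceeds $3n$, since a queue cannot shrink before its owner's turn.

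At this moment, pad every queue to exactly $3n$ with dummy packets, which the protocol does not see. Whenever the token holder has no real packet, let it discard a dummy if it has one. The *load* of a station is its number of packets, real or dummy. We claim that the holder has positive load in every round from $s$ to $t$.

If a quiet phase begins at $s$, the claim is clear during that phase, and all loads stay at least $3n-1$. Every other phase that begins in $[s,t]$ is big. The first of these starts with the following property:

$$\text{the load of each station is at least the number of stations behind it.}\tag{$*$}$$

Consider any big phase that starts with $(*)$, and let $B$ be its big station.

- A station ahead of $B$ has positive load at its turn, because $B$ is behind it. It spends one packet. When $B$ moves to the front, it also has one station fewer behind it.
- Station $B$ keeps at least $n$ real packets from its turn to the end of the phase.
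- A station behind $B$ spends nothing and keeps the same stations behind it.

So the claim holds during this phase, and $(*)$ holds again if the phase ends. The claim follows by induction.

Hence each of the $\tau=t-s+1$ rounds removes exactly one packet, real or dummy. The total load was $3n^2$, and at most $\tau+b$ packets were injected in these rounds. Therefore

$$Q(t)\le 3n^2+(\tau+b)-\tau=3n^2+b. \qquad ∎$$

## 4 Full-sensing protocol without collision detection

Below rate $1$ we can afford to pass the token by silence, and the order of the stations can stay fixed.

**Technical description.** Round $t$ is a *slot* of station $i$ if $t\equiv i \pmod n$. Station $1$ starts with the token.

- In its slot, the holder counts its packets. If it has at least $n$, it transmits in this round and the next $n-1$, which brings it to its next slot. Otherwise it stays silent in this round and gives up the token.
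- A station without the token is on only in the slots of its cyclic predecessor. If it hears silence there, it takes the token.

**Theorem 4.1.** *This protocol has restrain $2$ and uses neither control bits nor collision detection. Against any $(\rho,b)$-leaky-bucket adversary with $\rho<1$,*

$$Q(t)\le n^2+\frac{\rho n}{1-\rho}+b\quad\text{for all }t.$$

*In particular, $Q(t)\le 2n^2+b$ for $\rho\le 1-1/n$.*

*Proof.* A round is silent exactly when the holder gives up the token in its own slot, and then the only listener is its successor. So there is always one holder and at most one listener.

Split the execution into *tours*, each ending when station $n$ gives up the token. A completed tour has $n$ silent rounds, and an unfinished one has fewer. Call a completed tour *short* if it has at most $\lambda=n/(1-\rho)$ rounds. A completed tour of length $L>\lambda$ delivers $L-n\ge\rho L$ packets.

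Let round $u$ be the end of the last short tour completed by round $t$, and put $\tau=t-u$. If there is none, use an empty tour with $u=0$. Each station had fewer than $n$ packets when it gave up the token in that tour. So $Q(u)$ is at most $n(n-1)$ plus the number of packets injected during the tour. The next $\tau$ rounds consist of completed tours longer than $\lambda$ and at most one unfinished tour, so they deliver at least $\rho\tau-n$ packets. Hence

$$Q(t)\le n(n-1)+\rho(\lambda+\tau)+b-(\rho\tau-n)=n^2+\rho\lambda+b. \qquad ∎$$

## 5 Acknowledgment-based protocols

### 5.1 Algorithm

Let $1\le k\le n$ and $\ell=\lfloor\log n\rfloor$. A *sweep* is a sequence of sets of stations $R_0,\dots,R_{\ell-1}$ with $|R_i|=2^i$. To execute it, cut each $R_i$ into $\lceil 2^i/k\rceil$ pieces of size at most $k$, and give each piece one round. In that round the stations of the piece that have a packet transmit, and all other stations are off. A sweep takes

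$$L=\sum_{i<\ell}\lceil 2^i/k\rceil\le n/k+\log n$$

rounds. It *hits* a set $X$ if $|R_i\cap X|=1$ for some $i$. In that case some piece also meets $X$ in exactly one station.

**Lemma 5.1.** *For some $T=O(n\log n)$ there is a sequence of $T$ sweeps with the following property. Whenever $X_1,\dots,X_T$ are nonempty sets of stations with $\sum_{j<T}|X_j\triangle X_{j+1}|\le n$, the $j$-th sweep hits $X_j$ for more than $n$ indices $j$.*

*Proof.* Choose all sets of all sweeps independently and uniformly among the sets of the required sizes. We first show that a sweep hits a fixed nonempty $X$ with probability at least $3/16$. If $|X|>n/2$, the singleton $R_0$ suffices. Otherwise some $i<\ell$ has $\mu=2^i|X|/n\in(1/4,1/2]$, and $Z=|R_i\cap X|$ satisfies

$$\Pr[Z=1]\ge \mathbb E[Z]-\mathbb E[Z(Z-1)]\ge\mu-\mu^2\ge 3/16 .$$

Hoeffding's inequality [9] says that a sum of $T$ independent $0/1$ variables falls at least $\delta T$ below its mean with probability at most $e^{-2\delta^2T}$. So a fixed sequence $X_1,\dots,X_T$ gets at most $T/8$ hits with probability at most $e^{-T/128}$.

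A sequence as in the lemma is determined by $X_1$ and the at most $n$ pairs $(j,v)$ with $v\in X_j\triangle X_{j+1}$. There are therefore at most $(2nT)^n$ such sequences. For $T=Cn\ell$ with a large absolute constant $C$, we have $T/8\ge n$ and $(2nT)^ne^{-T/128}<1$. The union bound completes the proof. ∎

The protocol repeats these $T$ sweeps forever. Each repetition, of $TL$ rounds, is a *period*.

### 5.2 Protocol analysis

**Theorem 5.2.** *For $1\le k\le n$, this acknowledgment-based protocol with a global clock has restrain $k$. It satisfies $Q(t)\le 2n+2b$ for all $t$ against any $(\rho,b)$-leaky-bucket adversary with*

$$\rho\le\frac{n}{2TL},\qquad\text{where}\quad \frac{n}{2TL}=\Omega\!\left(\frac1{(n/k+\log n)\log n}\right).$$

*In particular, its throughput is $\Omega(k/(n\log^2 n))$.*

*Proof.* The restrain holds by construction. Within a period, let $X_j$ be the set of stations with a nonempty queue just before sweep $j$. Call the period *busy* if every $X_j$ is nonempty.

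A busy period with $I$ injections and $D$ deliveries has $I+D>n$. Suppose not. Each injection or delivery changes the set of nonempty queues by at most one element, so Lemma 5.1 applies, and more than $n$ sweeps hit their $X_j$. Each of these sweeps contains an injection or a delivery, because if the queues did not change, the piece meeting $X_j$ in one station would deliver a packet. This contradicts $I+D\le n$. Consequently a busy period increases $Q$ by $I-D\le 2I-n$.

If $t$ lies in the first period, then $Q(t)\le n/2+b$. Otherwise take the last non-busy period before the one containing $t$. It exists because the first period is not busy, and the system is empty at some moment in it. Let $p\ge0$ busy periods lie between these two periods. The number $A$ of packets injected in all $p+2$ periods is at most $(p+2)n/2+b$, so

$$Q(t)\le 2A-pn\le 2n+2b. \qquad ∎$$

## Appendix A. Conclusions and discussions

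**The bound of Theorem 3.2 is tight up to $3n$.** While $Q<3n(n-1)$, let the adversary inject one packet per round into a shortest queue among stations $1,\dots,n-1$. No queue exceeds $3n$, so nobody becomes Big. The total never decreases, and it grows in every turn of the empty station $n$. It therefore reaches $3n(n-1)$. Injecting $b+1$ packets in the next round gives $Q\ge 3n^2-3n+b$.

**Arbitrary injections.** The proof of Theorem 3.2 uses the constraint on the adversary only in its last step. For any injection pattern it gives $Q(t)\le 3n^2+A-\tau$, where $A$ packets are injected in the $\tau$ rounds from $s$ to $t$. Every schedule, even a centralized offline one, stores at least $A-\tau$ packets at the end of round $t$. So at the end of each round the 12-O'clock protocol stores at most $3n^2$ packets more than any other schedule. This is the type of total-load guarantee obtained in [3], here with only two stations switched on.
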